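# The widest minimum of the negative perceptron: location, local entropy and generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spherical perceptron with negative margin $\kappa$, algorithms that seek high local entropy have been observed to generalize well even when the constraints are almost void. We ask which point of the sphere has the largest local entropy, and how well it generalizes. For Gaussian patterns labelled by a noiseless teacher, we locate this point at every constraint density $\alpha$ and every $\kappa<0$. Below a critical distance it is asymptotically unique and minimizes an explicit convex loss. It is neither the teacher nor the maximum-margin solution. Beyond that distance the maximal local entropy is constant.

For $\alpha\ge1$ and distances $d\le1/4$ with $d\lesssim\kappa^2/\ln(2\alpha)$, the generalization error of the maximizer is $O(1/\alpha+d/|\kappa|)$. A typical solution has error at least of order $\min\{1,|\kappa|/\sqrt{\ln(2\alpha)}\}$. Our tool is a TAP formula for the local entropy, proved by a parabolic maximum principle. It holds simultaneously for all labelings and all references that satisfy two explicit conditions, however they depend on the data.

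## I. Introduction

A recurring explanation for the success of neural networks is that training ends in wide regions of low loss, and that such regions generalize. Statistical mechanics measures width by the *local entropy*, the log-volume of solutions at a given distance from a reference configuration [2–4].

Baldassi, Malatesta, Perugini and Zecchina [1] studied this quantity in the negative perceptron, one of the simplest non-convex models. They took the maximum-margin solution as the flattest reference, although focusing Belief Propagation (fBP) gave them slightly larger local entropies. They also trained a negative-margin student on the labels of a teacher. In that experiment fBP generalized well even for very negative $\kappa$, where the constraints carry almost no signal.

These observations raise a question. Where exactly is the widest minimum, and what does it know about the teacher? The maximizer depends on the data, so the Franz–Parisi entropy of a reference drawn from a fixed ensemble does not determine it. One has to control all references at once.

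We obtain such a control and use it to solve the teacher–student problem. The widest minimum is the solution of a convex program. At a suitable distance it reaches error $\epsilon$ with $O(1/\epsilon)$ patterns per weight, for every $\kappa<0$. For small $\epsilon$, a typical solution needs a number of patterns per weight that is exponential in $\kappa^2/\epsilon^2$.

Section II defines the model and reviews earlier work. Section III gives the formula for the local entropy, Section IV maximizes it, and Section V treats generalization. The proofs are in the Appendices.

## II. The model

Fix $\alpha>0$ and $\kappa<0$. There are $P=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns $\xi^\mu\in\mathbb R^N$, with labels $y^\mu=\pm1$. Let $A$ be the matrix with rows $a_\mu=y^\mu\xi^\mu/\sqrt N$. We write $|x|$ for the Euclidean norm, $\langle x,y\rangle=x\cdot y/N$ and $\|x\|=|x|/\sqrt N$. Put
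$$K_\kappa=\{w\in\mathbb R^N:\ a_\mu\cdot w\ge\kappa\ \text{ for all }\mu\}.$$
A *solution* is a point of $K_\kappa$ on the sphere $\|w\|=1$.

A *reference* is any point $v$ of the sphere. As in the real-replica formulation of [1,3], it need not be a solution. A distance $d$ corresponds to the overlap $q=1-2d$, and we always write $s=\sqrt{1-q^2}$. The local entropy is
$$\mathcal S(v,q)=\frac1N\ln\operatorname{Area}\{w\in K_\kappa:\ \|w\|=1,\ \langle v,w\rangle=q\},$$
where Area is the $(N-2)$-dimensional measure.

*Teacher labels* are $y^\mu=\operatorname{sign}(w^\star\cdot\xi^\mu)$ for a fixed $w^\star$ on the sphere. The generalization error is then $\epsilon_g(v)=\pi^{-1}\arccos\langle v,w^\star\rangle$. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

### A. Related work

Maximal local entropies have been computed with replicas [1–3] and, for binary weights, with lifted random duality [5]. Barbier, El Alaoui, Krzakala and Zdeborová [6] analysed the local entropy around planted high-margin solutions of the symmetric binary perceptron. We know of no published rigorous identification of the maximizing reference.

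Gardner's volume was established for $\kappa\ge0$ by Shcherbina and Tirozzi [7]. A variational formula for the free energy with random labels and bounded potentials appears in [8]. For negative margins, Montanari, Zhong and Zhou [9] bound the errors of all solutions and analyse a linear program. The closest rigorous work is by Chen and El Alaoui [10]. For $\alpha<1$ and two noisy label models, they compute the volume of solutions at each overlap with the signal. In our language this is the local entropy of one fixed reference. We treat data-dependent references at every $\alpha$, and we maximize over them. The passage through a Gaussian ensemble follows [7,10]. The remark that a direction raising all fields saturates the norm constraint is made in [10] for $\alpha<1$.

The TAP equations of the perceptron are due to Mézard [11]. Describing a TAP free energy uniformly over all centres is an idea of Subag and of Chen, Panchenko and Subag [12]; see [13] for spherical linear models. The evolution of Legendre transforms under the heat flow was used in [14]. Our comparison argument was suggested by the Gaussian correlation inequality for centred convex sets of Nakamura and Tsuji [15], although we do not use that inequality.

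## III. Local entropy of a data-dependent reference

Let $\Phi$ be the standard normal distribution function. Define the loss
$$L(b)=-\min_{\lambda\in\mathbb R}\Big[\frac{\lambda^2}2+\ln\Phi(b-\lambda)\Big]\quad(b>0),\qquad L(b)=+\infty\quad(b\le0).\tag{1}$$
It is the entropic cost of keeping a Gaussian variable above $-b$ without moving its mean. It is convex and decreasing, and it diverges logarithmically at $0$. The TAP entropy of a cloud with centre $m$ and width $\sigma>0$ is
$$G_\kappa(m,\sigma)=\frac12\ln(2\pi e\sigma^2)-\frac1N\sum_\mu L\Big(\frac{a_\mu\cdot m-\kappa}\sigma\Big).$$
We write $G$ for $G_\kappa$. Throughout, $\Pi$ denotes an affine hyperplane or $\mathbb R^N$. Put
$$F(\Pi,\kappa,\rho)=\sup\{G_\kappa(m,\sigma):\ m\in\Pi,\ \|m\|^2+\sigma^2\le\rho^2\}.$$
By Lemma 2 below, this is the value of a concave program.

**Theorem 1.** Fix $\alpha>0$, $\kappa<0$ and $c,\varepsilon>0$. W.h.p. the following holds simultaneously for all labelings, all references $v$ and all $q$. Let $\Pi=\{w:\langle v,w\rangle=q\}$, and suppose that

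1. some $m_0\in\Pi$ satisfies $Am_0\ge\kappa+c$ and $\|m_0\|\le1-c$;
2. $F(\Pi,\kappa,2)\ge F(\Pi,\kappa,1)+c$.

Then $|\mathcal S(v,q)-F(\Pi,\kappa,1)|\le\varepsilon$. The upper bound on $\mathcal S$ needs only condition 1.

For fixed $q\in(0,1)$ and small $c$, condition 1 holds for every solution $v$, with $m_0=qv$. Condition 2 says that the norm constraint is active. If $v$ has margin $\tilde\kappa\ge\kappa$, it holds as soon as
$$\alpha\,L\Big(\frac{q\tilde\kappa-\kappa}{2s}\Big)\le\ln2-c,$$
because $F(\Pi,\kappa,1)\le\frac12\ln(2\pi es^2)$ and $F(\Pi,\kappa,2)\ge G(qv,2s)$.

Hence, at small enough distances, the formula covers every reference of margin $\tilde\kappa>\kappa$, whichever algorithm produced it. This includes random labels with $\alpha>2$. It supports the practice in [1] of estimating the local entropy of trained weights by mean-field methods.

## IV. Locating the widest minimum

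From now on the labels come from a teacher. For $q\in(0,1)$ define
$$v_q=\operatorname*{argmin}_{\|v\|\le1}\ \sum_\mu L\Big(\frac{q\,a_\mu\cdot v-\kappa}{s}\Big),\qquad\Psi_N(q)=G(qv_q,s).\tag{2}$$
The program is convex. Its solution is unique and lies on the sphere (Appendix D).

**Theorem 2.** Fix $\alpha>0$, $\kappa<0$ and a compact interval $I\subset(0,1)$. There is $c>0$ such that, for every $\varepsilon>0$, the following holds w.h.p. The function $\Psi_N$ has a unique maximizer $q_N$, and $q_N\in[c,1-c]$. Moreover:

(a) If $q\in I$ and $q\ge q_N$, then $\mathcal S(v_q,q)\ge\Psi_N(q)-\varepsilon$, and every reference $v$ satisfies
$$\mathcal S(v,q)\le\Psi_N(q)-c\|v-v_q\|^4+\varepsilon .$$

(b) If $q\in I$ and $q\le q_N$, then $\mathcal S(v,q)\le\Psi_N(q_N)+\varepsilon$ for every $v$. The bound is attained within $2\varepsilon$ by every
$$v=\frac q{q_N}v_{q_N}+\sqrt{1-\frac{q^2}{q_N^2}}\;e,\qquad\|e\|=1,\quad e\perp v_{q_N},\ e\perp w^\star.$$

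(c) The total entropy, $N^{-1}$ times the log-area of the solution set, is within $\varepsilon$ of $\Psi_N(q_N)$.

Thus flatness singles out one direction at distances below $(1-q_N)/2$. At larger distances, many references see the full entropy of the solution space.

### A. The large-$N$ limit and the maximum-margin solution

Let $U,Z$ be independent standard Gaussians and put $\ell(h)=L((h-\kappa)/s)$. Define
$$E(q)=\min\big\{\alpha\,\mathbb E\,\ell(h):\ r\ge0,\ R^2+r^2\le q^2,\ \alpha\,\mathbb E(h-R|U|-rZ)^2\le r^2\big\},\tag{3}$$
where $h$ ranges over square-integrable functions of $(U,Z)$.

**Theorem 3.** Fix $\alpha>0$, $\kappa<0$ and $q\in(0,1)$. The optimal pair $(R_*,r_*)$ in (3) is unique, and in probability
$$\Psi_N(q)\to\tfrac12\ln(2\pi es^2)-E(q),\qquad\langle v_q,w^\star\rangle\to R_*/q .$$
Moreover, there is $c>0$ such that w.h.p. every reference with $Av\ge0$ satisfies $\|v-v_q\|\ge c$.

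Combined with Theorem 2(a), the last statement shows that for fixed $q\ge q_N$ no classifier with zero training error is a widest reference. The teacher and the maximum-margin solution both miss the maximum by an exponential factor in volume. This agrees with the small excess that [1] found for fBP with random labels.

## V. Generalization of widest and typical configurations

**Theorem 4.** There are absolute constants $C,c>0$ such that the following holds for all $\alpha\ge1$ and $\kappa<0$.

(a) Let $0<d\le1/4$ satisfy $\kappa^2\ge Cd\ln(2\alpha)$, and put $q=1-2d$. Then w.h.p. $q\ge q_N$ and
$$\epsilon_g(v_q)\le C\Big(\frac1\alpha+\frac d{|\kappa|}\Big).$$

(b) Let $\sigma\in(0,1]$ and $\eta>0$. W.h.p., all but an exponentially small fraction of the solutions $w$ satisfy
$$\sin^2(\pi\epsilon_g(w))\ge\sigma^2e^{-2\alpha L(|\kappa|/\sigma)}-\eta .$$
In particular, all but such a fraction satisfy $\epsilon_g(w)\ge c\min\{1,|\kappa|/\sqrt{\ln(2\alpha)}\}$.

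Let $\kappa\to-\infty$ at fixed $\alpha$ and $d$. Taking $\sigma=1$ in (b) shows that typical solutions tend to random guessing. The bound in (a) instead improves to $C/\alpha$, the order of the Bayes learning curve [16]. The reason is the tail of $L$. A very negative margin makes every term of (2) tiny, but it also makes the loss steeper on a logarithmic scale, and only ratios matter to the minimizer.

## VI. Conclusions

For teacher labels, we have located the widest minimum of the spherical negative perceptron and computed its local entropy and its error. Its sample complexity is exponentially smaller than that of a typical solution.

We have not shown that fBP converges to $v_q$. For non-separable labels, Theorem 1 evaluates the references that meet its conditions, but the maximization over references remains open. The binary model also remains open, since our proof uses convexity.

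## References

[1] C. Baldassi, E. M. Malatesta, G. Perugini, R. Zecchina, *Typical and atypical solutions in non-convex neural networks with discrete and continuous weights*, arXiv:2304.13871.

[2] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina, Phys. Rev. Lett. 115, 128101 (2015); arXiv:1511.05634.

[3] C. Baldassi, F. Pittorino, R. Zecchina, arXiv:1905.07833.

[4] C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini, R. Zecchina, arXiv:2107.01163.

[5] M. Stojnic, arXiv:2506.19276.

[6] D. Barbier, A. El Alaoui, F. Krzakala, L. Zdeborová, arXiv:2310.02850.

[7] M. Shcherbina, B. Tirozzi, Commun. Math. Phys. 234, 383 (2003).

[8] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026).

[9] A. Montanari, Y. Zhong, K. Zhou, arXiv:2110.15824.

[10] A. Y. Chen, A. El Alaoui, *How abundant are good interpolators?*, arXiv:2606.06469.

[11] M. Mézard, J. Phys. A 22, 2181 (1989).

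[12] E. Subag, arXiv:1804.10576; W.-K. Chen, D. Panchenko, E. Subag, arXiv:1812.05066.

[13] J. Liu, Z. Yu, arXiv:2609.20577.

[14] D. Cordero-Erausquin, N. Gozlan, S. Nakamura, H. Tsuji, arXiv:2403.15357.

[15] S. Nakamura, H. Tsuji, arXiv:2504.04337.

[16] M. Opper, D. Haussler, Phys. Rev. Lett. 66, 2677 (1991).

[17] M. R. Sampford, Ann. Math. Statist. 24, 130 (1953).

[18] V. A. Marchenko, L. A. Pastur, Mat. Sb. 72, 507 (1967).

[19] C. Thrampoulidis, S. Oymak, B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).

[20] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018), Section 8.3.

## Appendix A: The loss and a concavity property

We work on the event $\max_\mu|a_\mu|\le2$, $\|A\|_{\rm op}\le2+\sqrt\alpha$. It holds w.h.p. and does not depend on the labels. We use two classical facts:

- *Prékopa's theorem.* Marginals of log-concave functions are log-concave.
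- *Šidák's inequality.* The centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

The bracket in (1) equals $\ln\mathbb E[e^{-\lambda Z}\mathbf 1_{Z>-b}]$. Its minimizer $\lambda(b)$ gives the tilted law mean zero. Let $\omega(b)$ be the variance of that law.

**Lemma 1.** On $(0,\infty)$,
$$L'=-\lambda<0,\qquad b\lambda=1-\omega,\qquad L''=\frac{1-\omega}\omega,\qquad\omega\le b^2 .$$
The function $\omega$ increases from $0$ to $1$, $L(0+)=\infty$ and $L(\infty)=0$. Both $\lambda(b)e^{b^2/2}$ and $L(b)e^{b^2/2}$ are non-increasing.

*Proof.* Let $r(z)=\Phi'(z)/\Phi(-z)$. A standard Gaussian conditioned to exceed $z$ has mean $r$ and variance $1-r'$, and $r'=r(r-z)$. Sampford [17] proved that $0<r'<1$ and $r''>0$.

With $z=\lambda-b$ we have $\lambda=r$, $b=r-z$, $\omega=1-r'$ and $db/dz=-\omega$. Also $r''=r(b^2-\omega)$. Together with the envelope theorem, this gives the displayed relations, the monotonicity and the limits.

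Finally, $\lambda'=-b\lambda/\omega\le-b\lambda$. Hence $L(b)=\int_b^\infty\lambda\le\lambda(b)/b$, that is, $(\ln L)'\le-b$. ∎

For $z\in(0,\infty)^P$ put $b_\mu=z_\mu/\sigma$, $\lambda_\mu=\lambda(b_\mu)$, $\omega_\mu=\omega(b_\mu)$ and
$$g(z,\sigma)=\tfrac12\ln(2\pi e\sigma^2)-\frac1N\sum_\mu L(b_\mu),\qquad X=\frac1N\sum_\mu(1-\omega_\mu).$$
Then $G_\kappa(m,\sigma)=g(Am-\kappa,\sigma)$ and $\sigma\partial_\sigma g=1-X$. The quantity $X$ increases with $\sigma$.

**Lemma 2.** The function $\hat g(z,\rho)=\sup_{\sigma\le\rho}g(z,\sigma)$ is jointly concave. Consequently $F(\Pi,\kappa',\rho)$ is jointly concave in $(\kappa',\rho)$.

*Proof.* Along a straight line in $(z,\sigma)$, put $e=\dot\sigma/\sigma$. Then $\ddot b_\mu=-2e\dot b_\mu$, so
$$\ddot g=-e^2-\frac1N\sum_\mu\big[L''(b_\mu)\dot b_\mu^2+2e\lambda_\mu\dot b_\mu\big]\le-e^2\Big[1-\frac1N\sum_\mu\frac{\lambda_\mu^2}{L''(b_\mu)}\Big].$$
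By Lemma 1, $\lambda^2/L''=\lambda\omega/b\le\lambda b=1-\omega$. So the Hessian of $g$ is negative semidefinite wherever $X\le1$.

For $k>0$, the function $\sigma\mapsto g(z,\sigma)-e^{k(\sigma-\rho)}$ has a unique, non-degenerate maximizer. It is given by $1-X=k\sigma e^{k(\sigma-\rho)}$, so $X<1$ there. The maximum is therefore smooth in $(z,\rho)$. Its Hessian is a Schur complement of a negative semidefinite matrix, so it is concave. It converges to $\hat g$ as $k\to\infty$.

Replacing $g$ by $\hat g$ does not change $F$, and the constraint defining $F$ is jointly convex in $(m,\sigma,\rho)$. ∎

## Appendix B: The TAP formula from a maximum principle

### 1. A uniform Marchenko–Pastur law

For a matrix $J\succeq0$ let $\psi(J)=\operatorname{Tr}[J(I+J)^{-1}]$. This function is monotone, and it is 1-Lipschitz in trace norm. By interlacing, it changes by at most $k$ under a perturbation of rank $k$ or a restriction to codimension $k$.

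For $\gamma\in[0,\infty)^P$ put $\Gamma=\operatorname{diag}\gamma$, and let $x(\gamma)\in(0,1]$ solve
$$1-x=\frac1N\sum_\mu\frac{\gamma_\mu x}{1+\gamma_\mu x}.$$
It decreases in each $\gamma_\mu$.

**Lemma 3.** Fix $M,\varepsilon>0$. W.h.p., $|N^{-1}\psi(A^T\Gamma A)-1+x(\gamma)|\le\varepsilon$ for all $\gamma\in[0,M]^P$ and all labelings.

*Proof.* The matrix $A^T\Gamma A$ does not depend on the labels. Take a deterministic sequence $\gamma$ whose empirical law converges. The Marchenko–Pastur theorem [18] states that $N^{-1}\operatorname{Tr}(I+A^T\Gamma A)^{-1}-x(\gamma)\to0$ in probability. By passing to subsequences, the expectation of this difference tends to zero uniformly on $[0,M]^P$.

Next, $\psi(A^T\Gamma A)$ is the sum of a 1-Lipschitz function of the singular values of $\Gamma^{1/2}A$. Hence $N^{-1}\psi$ is $(\sqrt M/N)$-Lipschitz in the Gaussian entries. A fixed deviation from its mean therefore has probability $e^{-\Omega(N^2)}$.

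Both $N^{-1}\psi$ and $x$ are $4\alpha$-Lipschitz in $\gamma$ for the sup norm. A union bound over a grid of $e^{O(N)}$ points concludes the proof. ∎

### 2. Two solutions of almost the same equation

Fix $\Pi$ and a margin $\kappa'$ for which $Q=\{m\in\Pi:Am>\kappa'\}$ is non-empty. Let $\mathbf z$ be a standard Gaussian vector parallel to $\Pi$. Derivatives in $m$ are taken within $\Pi$. For $m\in Q$ and $t>0$ define
$$V_t(m)=\inf_p\ \ln\mathbb E\big[e^{\sqrt t\,p\cdot\mathbf z}\,\mathbf 1_Q(m+\sqrt t\,\mathbf z)\big],$$
$$W_t(m)=\max_{\sigma>0}\Big\{N\Big[\ln\frac\sigma{\sqrt t}+\frac12-\frac{\sigma^2}{2t}\Big]-\sum_\mu L\Big(\frac{a_\mu\cdot m-\kappa'}\sigma\Big)\Big\}.$$

*The equation for $V$.* For $y\in\Pi$ let $H_t(y)=\ln\mathbb P(y+\sqrt t\,\mathbf z\in Q)$. It solves $\partial_tH=\frac12(\Delta H+|\nabla H|^2)$, and it is concave by Prékopa's theorem. The matrix $t(I+t\nabla^2H)$ is the covariance of the conditioned Gaussian, so it is positive definite. Substituting $y=m+tp$ gives
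$$V_t(m)=\min_y\Big[H_t(y)+\frac{|m-y|^2}{2t}\Big].\tag{4}$$
The bracket is strictly convex, and it is coercive because $Q$ is open. Its minimizer is thus smooth in $(t,m)$ and satisfies $m=y+t\nabla H$. Differentiating,
$$-t\nabla^2V=(I+t\nabla^2H)^{-1}-I\succeq0,\qquad\partial_tV=\tfrac12\Delta H .$$
Therefore
$$2t\,\partial_tV=-\psi(-t\nabla^2V).\tag{5}$$

*The equation for $W$.* The maximizing $\sigma$ is unique and non-degenerate, and it satisfies $1-X=\sigma^2/t$. Put
$$\gamma_\mu=\frac t{\sigma^2}\,\frac{1-\omega_\mu}{\omega_\mu}.$$
The stationarity condition then says exactly that $\sigma^2/t=x(\gamma)$. The envelope theorem gives
$$2t\,\partial_tW=-N(1-x(\gamma)),\qquad-t\nabla^2W=(A^T\Gamma A)|_\Pi-J_1,\tag{6}$$
where $J_1\succeq0$ has rank at most one. In view of Lemma 3, $W$ nearly solves (5).

### 3. Comparison

A superscript $\delta$ means that $\kappa'$ is replaced by $\kappa'-\delta$.

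**Proposition 4.** Fix $\delta,\varepsilon,T>0$. W.h.p., for all labelings, all $\Pi$ and $\kappa'$, all $m\in Q$ and all $t\le T$,
$$V_t(m)\le W^\delta_t(m)+\varepsilon N(1+t),\qquad W_t(m)\le V^\delta_t(m)+\varepsilon N(1+t).$$

*Proof.* We first collect a priori bounds. Both $V$ and $W$ are non-positive. Both tend to $-\infty$ at the boundary of $Q$, uniformly for $t$ in compact subsets of $(0,\infty)$. For $W$ this follows from $L(0+)=\infty$. For $V$, keep one constraint whose projection $a_\mu'$ along $\Pi$ is non-zero, and take $p$ parallel to $a'_\mu$. This gives $V_t(m)\le-L\big((a_\mu\cdot m-\kappa')/(\sqrt t\,|a_\mu'|)\big)$.

For $m\in Q$ we also have
$$W_t^\delta(m)\ge-P\,L(\delta/\sqrt t),\qquad V^\delta_t(m)\ge P\ln\big[1-2\Phi\big(-\delta/(2\sqrt t)\big)\big].$$
The first bound comes from $\sigma=\sqrt t$. For the second, restrict to the symmetric event $\max_\mu\sqrt t\,|a_\mu\cdot\mathbf z|<\delta$. The tilt can only increase the mass of a symmetric set, and Šidák's inequality applies. So there are deterministic $t_0,C>0$ such that $V^\delta,W^\delta>-\varepsilon N$ for $t\le t_0$, and $V^\delta,W^\delta\ge-CN$ for $t\le T$.

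Let $D$ be $V-W^\delta$ or $W-V^\delta$, and suppose the corresponding claim fails. Put $\varepsilon'=\varepsilon t_0/5$. For some small $\eta\in(0,\varepsilon'/T)$, the function $D-\varepsilon N(1+t)-\eta|m|^2$ has a positive supremum. By the a priori bounds, this supremum is attained at a point of $(t_0,T]\times Q$. At that point
$$2t\,\partial_tD\ge10\varepsilon'N,\qquad t\nabla^2D\preceq2\varepsilon'I.\tag{7}$$

*Case $D=V-W^\delta$.* Let $\sigma,b,\gamma$ refer to $W^\delta$. The bound $W^\delta\ge-CN$ gives $\sigma^2/t\ge e^{-2C-1}$. Since $\sigma^2\le t$, also $b_\mu\ge\delta/\sqrt T$. Hence $\gamma\in[0,M]^P$ for a deterministic $M$. By (6) and (7),
$$(A^T\Gamma A)|_\Pi\preceq-t\nabla^2V+2\varepsilon'I+J_1 .$$
Lemma 3, with tolerance $\varepsilon'$, gives $\psi(-t\nabla^2V)\ge N(1-x(\gamma))-3\varepsilon'N-2$. By (5) and (6), $2t\,\partial_tD\le3\varepsilon'N+2$. This contradicts (7) for large $N$.

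*Case $D=W-V^\delta$.* Let $\sigma,b,\gamma$ refer to $W$. At the maximum, $W\ge V^\delta\ge-CN$. Hence $\sigma^2/t\ge e^{-2C-1}$ and $\sum_\mu L(b_\mu)\le CN$.

Choose $b_*$ with $L(b_*)=C/\varepsilon'$. At most $\varepsilon'N$ indices have $b_\mu<b_*$. Let $\gamma'$ be $\gamma$ with those entries set to zero. Then $\gamma'\in[0,M]^P$ for a deterministic $M$. By (6) and (7), $-t\nabla^2V^\delta\preceq(A^T\Gamma A)|_\Pi+2\varepsilon'I$. Therefore
$$\psi(-t\nabla^2V^\delta)\le\psi(A^T\Gamma'A)+3\varepsilon'N\le N(1-x(\gamma'))+4\varepsilon'N\le N(1-x(\gamma))+4\varepsilon'N .$$
So $2t\,\partial_tD\le4\varepsilon'N$, which again contradicts (7). ∎

## Appendix C: From Gaussian integrals to the local entropy

Define
$$Z_{\kappa'}(\beta)=\int_{\Pi\cap K_{\kappa'}}e^{-\beta|w|^2/2}\,dw,\qquad\mathcal Z_{\kappa'}(\beta)=\sup_\rho\Big[F(\Pi,\kappa',\rho)-\frac{\beta\rho^2}2\Big].$$
By (4), $H_t(y)=\max_m[V_t(m)-|m-y|^2/2t]$. Take $t=1/\beta$, and let $y$ be the point of $\Pi$ nearest the origin. When $Q$ is non-empty, this yields
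$$\ln Z_{\kappa'}(\beta)=\max_m\Big[V_{1/\beta}(m)-\frac{\beta|m|^2}2\Big]+\frac{\dim\Pi}2\ln\frac{2\pi}\beta .$$
So Proposition 4 gives, w.h.p. and uniformly for $\beta$ in compact subsets of $(0,\infty)$,
$$\mathcal Z_{\kappa'+\delta}(\beta)-\varepsilon\le N^{-1}\ln Z_{\kappa'}(\beta)\le\mathcal Z_{\kappa'-\delta}(\beta)+\varepsilon.\tag{8}$$

Let $f(\rho)=N^{-1}\ln\operatorname{Vol}_\Pi(\Pi\cap K_{\kappa'}\cap\{\|w\|\le\rho\})$. By Prékopa's theorem, $f$ is concave.

**Proposition 5.** Fix $c,\varepsilon>0$. W.h.p., $|f(\rho)-F(\Pi,\kappa',\rho)|\le\varepsilon$ for all labelings and all $\Pi$, $\kappa'$ and $\rho\le2$ such that some $m_0\in\Pi$ has $Am_0\ge\kappa'+c$ and $\|m_0\|\le\rho-c$.

*Proof.* Testing $(m_0,c/2)$ gives $F(\Pi,\kappa'+c/2,\rho-c/2)\ge-C$, with $C=C(c,\alpha)$. Also $F\le\frac12\ln(2\pi e\rho^2)$. By Lemma 2, $F$ is therefore Lipschitz near $(\kappa',\rho)$, with a constant depending only on $c$ and $\alpha$.

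Similarly $f(\rho-c/2)\ge-C$. Indeed, for small fixed $t$, Šidák's inequality gives probability at least $e^{-N}$ to the event $\max_\mu\sqrt t\,|a_\mu\cdot\mathbf z|\le c$. The event $\|\sqrt t\,\mathbf z\|>c/2$ has probability at most $e^{-2N}$. The Gaussian density is at most $(2\pi t)^{-\dim\Pi/2}$, and the volume bound follows.

Both $f$ and $F$ are concave and non-decreasing in the radius, so they are concave in $u=\rho^2/2$. By the bounds above, their slopes in $u$ at the given radius are bounded by a constant.

*Upper bound.* Let $\beta$ be the larger of $\varepsilon$ and a slope of $F(\Pi,\kappa'-\delta,\cdot)$ at $u$. Then $\mathcal Z_{\kappa'-\delta}(\beta)\le F(\Pi,\kappa'-\delta,\rho)-\beta u+2\varepsilon$. Since $f(\rho)\le N^{-1}\ln Z_{\kappa'}(\beta)+\beta u$, (8) gives
$$f(\rho)\le F(\Pi,\kappa'-\delta,\rho)+3\varepsilon .$$

*Lower bound.* Let $\beta$ be the larger of $\varepsilon$ and a slope of $f$ at $u$. Then
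$$Z_{\kappa'}(\beta+1/N)=(\beta N+1)\int_0^\infty e^{Nf(\sqrt{2u'})-(\beta N+1)u'}du'\le(\beta N+1)\,e^{N[f(\rho)-\beta u+2\varepsilon]} .$$
Now (8) gives $f(\rho)\ge F(\Pi,\kappa'+\delta,\rho)-3\varepsilon-o(1)$.

Take $\delta$ small, use the Lipschitz bound, and rename $\varepsilon$. ∎

**Proof of Theorem 1.** Let $B=\Pi\cap K_\kappa\cap\{\|w\|\le1\}$. If $B$ has empty interior in $\Pi$, then $\mathcal S=-\infty$. Otherwise the set measured by $\mathcal S$ lies in the boundary of $B$.

By Steiner's formula, the area of that boundary is at most $2/\delta$ times the volume of the Euclidean $\delta/2$-neighbourhood of $B$ in $\Pi$. This neighbourhood lies in $K_{\kappa-\delta}\cap\{\|w\|\le1+\delta\}$. Apply Proposition 5 with $c=\delta$ and any $m_0\in B$. For **all** $v$ and $q$ we obtain
$$\mathcal S(v,q)\le F(\Pi,\kappa-\delta,1+\delta)+\varepsilon.\tag{9}$$
Under condition 1, the Lipschitz bound removes $\delta$.

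For the lower bound, take $\kappa'=\kappa$. The area of the spherical section is continuous in its radius, because each facet meets the sphere in a null set. Differentiating the volume in $\rho$ therefore gives
$$e^{N\mathcal S(v,q)}=s\sqrt N\,f'(1)\,e^{Nf(1)} .$$
By concavity, Proposition 5 and condition 2, $f'(1)\ge f(2)-f(1)\ge c/2$. Hence $\mathcal S\ge f(1)-o(1)$, and Proposition 5 concludes the proof. ∎

The same proof applies to $\Pi=\mathbb R^N$, with $s=1$ and with $\mathcal S$ replaced by the total entropy.

## Appendix D: Proof of Theorem 2

The teacher fields $u_\mu=a_\mu\cdot w^\star$ are independent copies of $|U|$. W.h.p. at least $3P/4$ of them exceed $1/4$.

Moving $m$ along $w^\star$ strictly increases $G$ wherever $G$ is finite. So every solution of (2) lies on the sphere. The set of solutions is convex, hence it is a single point. Write $m_q=qv_q$.

### 1. The multipliers

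Evaluate $b_\mu$, $\lambda_\mu$ and $X$ at $(m_q,s)$, and put $Y=N^{-1}\sum_\mu\lambda_\mu$. With gradients taken for $\langle\cdot,\cdot\rangle$, optimality gives
$$\nabla_mG=\frac1s\sum_\mu\lambda_\mu a_\mu=\theta v_q\quad\text{with }\theta>0,\qquad\zeta:=\partial_\sigma G=\frac{1-X}s .$$
Pairing the first identity with $m_q$ gives $\theta q=X-|\kappa|Y/s$. Hence
$$\theta q\le X\le\alpha,\qquad Y\le\alpha s/|\kappa|.\tag{10}$$

Pairing it with $w^\star$ gives $\theta\langle v_q,w^\star\rangle=(Ns)^{-1}\sum_\mu\lambda_\mu u_\mu$. Suppose $s$ is bounded below. By the operator norm bound, at least half of the $b_\mu$ are bounded by a constant. At least $P/4$ of these indices also have $u_\mu>1/4$. Using (10), we get
$$\theta\ge c,\qquad\langle v_q,w^\star\rangle\ge cq/\alpha.\tag{11}$$

### 2. A global inequality

Call $q$ *admissible* if $\zeta/s\ge\theta/q$. In that case $X<1$, so $\hat g=g$ near $(Am_q-\kappa,s)$. By Lemma 2, the tangent plane there is a global upper bound. For all $m$, $\sigma$ and $\delta\ge0$,
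$$G_{\kappa-\delta}(m,\sigma)\le\Psi_N(q)+\theta(\langle v_q,m\rangle-q)+\zeta(\sigma-s)+\delta Y/s .$$
Now use
$$\langle v_q,m\rangle-q=\frac{\|m\|^2-q^2-\|m-m_q\|^2}{2q},\qquad\sigma-s\le\frac{\sigma^2-s^2}{2s}.$$
If $\|m\|\ge q$ and $\|m\|^2+\sigma^2\le\rho^2$, admissibility gives
$$G_{\kappa-\delta}(m,\sigma)\le\Psi_N(q)-\frac\theta{2q}\|m-m_q\|^2+\frac{\rho^2-1}{2s}\,\zeta+\frac{\alpha\delta}{|\kappa|}.\tag{12}$$
When $\zeta/s=\theta/q$, the condition $\|m\|\ge q$ is not needed.

### 3. The critical overlap

Maximize $G$ over $\|m\|^2+\sigma^2\le1$. Comparison with $(0,1)$ shows that $\sigma$ is bounded below at a maximizer. Moving along $w^\star$ shows that the constraint is saturated. Also $m\neq0$, since $G$ has positive derivative along $\tau\mapsto(\tau w^\star,\sqrt{1-\tau^2})$ at $\tau=0$.

So a maximizer has the form $(m_q,s)$ for some $q=q_N\in(0,1)$. For any $q$, the derivative of $q'\mapsto G(q'v_q,\sqrt{1-q'^2})$ at $q'=q$ equals $\theta-\zeta q/s$. It vanishes at $q_N$. By (12), the maximizer is unique. Moreover $q_N=\theta s/\zeta\ge\theta s^2$, which is bounded below by (11).

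*Claim: $q$ is admissible if and only if $q\ge q_N$.*

If some $q<q_N$ were admissible, (12) would give $\Psi_N(q_N)<\Psi_N(q)$, which is false.

Conversely, let $q\ge q_N$. Maximize $G$ over $\|m\|\ge q$, $\|m\|^2+\sigma^2\le1$. Following the ray along $w^\star$ to the outer boundary shows that the second constraint is saturated. So a maximizer is $(m_{q'},\sqrt{1-q'^2})$ with $q'\ge q$. If $q'>q$, the derivative above vanishes at $q'$. Then (12) forces $q'=q_N$, a contradiction. Thus $q'=q$ and the derivative is non-positive. This proves the claim.

### 4. Upper bounds

Let $q\ge q_N$. Every $m$ with $\langle v,m\rangle=q$ satisfies $\|m\|\ge q$ and
$$\|m-m_q\|\ge\langle v,m-m_q\rangle=\frac q2\|v-v_q\|^2 .$$
Combine (9), (11) and (12), use $\zeta\le1/s$, and take $\delta$ small. This gives the upper bound in (a). For (b), use (12) at $q_N$.

### 5. Lower bounds

Put $\bar q=\max(q,q_N)$. Let $v$ be $v_q$ in case (a), or one of the listed references in case (b). The hyperplane $\Pi=\{\langle v,w\rangle=q\}$ contains $m_{\bar q}$. By (12), $F(\Pi,\kappa,1)=\Psi_N(\bar q)$. We check the two conditions of Theorem 1.

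By (11), $\langle v,w^\star\rangle$ is bounded below. For small fixed $\tau>0$, the point
$$m_0=(1-\tau)m_{\bar q}+\frac{\tau q}{\langle v,w^\star\rangle}\,w^\star$$
lies in $\Pi$. It satisfies $Am_0\ge\kappa+\tau|\kappa|$, and its norm is bounded away from $1$. This is condition 1.

By admissibility and (11), $1-X$ is bounded below at $\bar q$. The function $\omega$ is uniformly continuous in $\ln b$. So a small fixed increase of $\sigma$ raises $G$ by a fixed amount. This is condition 2.

Theorem 1 now gives the lower bounds. For (c), take $\Pi=\mathbb R^N$ and $m_0=0$, and check condition 2 at $q_N$ in the same way. ∎

## Appendix E: Proof of Theorem 3

### 1. The limit

Problem (3) is convex in $(R,r,h)$. Its minimum is attained, by weak compactness and lower semicontinuity. If $R^2+r^2<q^2$, replacing $(R,h)$ by $(R+\tau,h+\tau|U|)$ lowers the value. So the optimal pairs form a convex subset of a circle, and there is only one.

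Write $m=Rw^\star+m^\perp$ and $r=\|m^\perp\|$. Then $Am=Ru+\Xi m^\perp/\sqrt N$, where $\Xi$ is a standard Gaussian $P\times(N-1)$ matrix independent of $u$.

We use the Gaussian min–max theorem [19]. Let $\mathbf g,\mathbf z$ be independent standard Gaussian vectors. For compact domains and continuous $\varphi$, put
$$\mathsf P=\min_x\max_p\,[p\cdot\Xi x+\varphi(x,p)],\qquad\mathsf A=\min_x\max_p\,[\,|x|\,\mathbf z\cdot p+|p|\,\mathbf g\cdot x+\varphi(x,p)].$$
Then $\mathbb P(\mathsf P<\tau)\le2\mathbb P(\mathsf A\le\tau)$. If the domains are convex and $\varphi$ is convex–concave, also $\mathbb P(\mathsf P>\tau)\le2\mathbb P(\mathsf A\ge\tau)$.

Write $\ell(h)=\sup_{p\le0}[ph-\ell^*(p)]$. Apply the theorem with $p\in[-k,0]^P$, and let $k\to\infty$ at fixed $N$. Both values converge monotonically. In $\mathsf A$, the best direction for $m^\perp$ is $-\mathbf g$. The minimax theorem then gives
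$$\mathsf A=\min\Big\{\sum_\mu\ell(h_\mu):\ r\ge0,\ R^2+r^2\le q^2,\ |h-Ru-r\mathbf z|\le r|\mathbf g|\Big\}.$$

We claim that $\mathsf A/N\to E(q)$.

- *Lower bound.* Take a subsequential limit of $(R,r)$ and of the empirical law of $(u_\mu,\mathbf z_\mu,h_\mu)$. Condition the limiting $h$ on the first two coordinates. By Fatou's lemma and Jensen's inequality, this gives a feasible triple for (3) of no greater cost.
- *Upper bound.* The triple $(0,r,\max(rZ,\kappa/2))$ has finite cost and is strictly feasible for small $r$. Mix a small amount of it into an optimizer. Then evaluate $h$ on the sample and apply the law of large numbers.

The lower bound also applies with the restriction $|R-R_*|\ge\eta$, where the limiting minimum strictly exceeds $E(q)$. This proves both limits.

### 2. Distance from the zero-error classifiers

Let $h_-=\max(-h,0)$. The same argument applies to the loss $\ell(h)+h_-$ and gives a limit $E'\ge E(q)$. If $E'=E(q)$, then (3) has an optimizer with $h\ge0$ almost surely. We rule this out, using that $\ell'$ is negative and bounded on $[\kappa/2,\infty)$.

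*Suppose $r_*>0$.* The variable $h-R_*|U|-r_*Z$ is then unbounded, since $h\ge0$. But optimality under bounded perturbations of $h$ makes it proportional to $\ell'(h)$, which is bounded. This is a contradiction.

*Suppose $r_*=0$.* Then $h=q|U|$. For small $r$, take $R=\sqrt{q^2-r^2}$ and
$$h=\max(R|U|+rZ,\ \kappa/2)+\frac r{2\sqrt\alpha}.$$
This triple is feasible. It changes the cost by $\frac12r\sqrt\alpha\,\mathbb E\,\ell'(q|U|)+o(r)<0$, again a contradiction.

So $E'>E(q)$, and w.h.p. $N^{-1}\sum_\mu(a_\mu\cdot m_q)_-\ge(E'-E(q))/2$. If $Av\ge0$, the left side is at most $\sqrt\alpha\,\|A\|_{\rm op}\|v-v_q\|$. ∎

## Appendix F: Proof of Theorem 4

Put $b_0=|\kappa|/s$. We have $q\ge1/2$ and $s^2\le4d$, so $b_0^2\ge(C/4)\ln(2\alpha)$.

### 1. The overlap is above the critical one

Comparing $m_q$ with $m=0$ gives $\sum_\mu L(b_\mu)\le PL(b_0)$. By Lemma 1, at most $Pe^{-3b_0^2/8}$ indices have $b_\mu<b_0/2$. The others satisfy
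$$1-\omega_\mu\le\frac{b_0}2\,\lambda\Big(\frac{b_0}2\Big)=O\big(b_0e^{-b_0^2/8}\big).$$
For $C$ large, it follows that $X\le1/4\le q^2$. By (10),
$$\frac\zeta s=\frac{1-X}{s^2}\ge1\ge\frac X{q^2}\ge\frac\theta q .$$
So $q$ is admissible, and $q\ge q_N$.

### 2. Training error

Let $n_0$ be the number of patterns with $a_\mu\cdot v_q\le0$. Each of them has $b_\mu\le b_0$. Compare $v_q$ with $w^\star$ in (2) and use Lemma 1:
$$n_0L(b_0)\le\sum_\mu L(b_0+qu_\mu/s)\le L(b_0)\sum_\mu e^{-ku_\mu},\qquad k=\frac{q|\kappa|}{s^2}.$$
Since $\mathbb Ee^{-k|U|}\le\sqrt{2/\pi}/k$, w.h.p.
$$n_0/P\le1/k\le8d/|\kappa|.\tag{13}$$

### 3. From training error to generalization error

Let $C_1$ be a large absolute constant. For each of the finitely many dyadic $\tau\in[C_1/\alpha,1]$, w.h.p. the number $n_\tau$ of patterns with $u_\mu\le\tau$ is at least $\tau P/2$. The components of these patterns orthogonal to $w^\star$ are independent Gaussians.

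By the Vapnik–Chervonenkis bound [20], their empirical half-space frequencies are w.h.p. accurate to $O(\sqrt{N/n_\tau})$, uniformly over half-spaces. Since $\Phi(-1)>0.15$, for every $e\perp w^\star$ with $\|e\|=1$ at least $n_\tau/10$ of these patterns have $a_\mu\cdot e<-1$.

Write $v_q=w^\star\cos\varphi+e\sin\varphi$, with $\varphi=\pi\epsilon_g(v_q)$. Suppose $\varphi\ge2\pi C_1/\alpha$. Choose a dyadic $\tau$ with $\tau\le\sin\min(\varphi,\pi/2)<2\tau$. Then $\tau\ge\varphi/2\pi$.

Each of the patterns just found has $a_\mu\cdot v_q\le0$. Hence $n_0/P\ge\varphi/40\pi$. Together with (13), this gives
$$\epsilon_g(v_q)\le\max\Big\{\frac{2C_1}\alpha,\ \frac{320\,d}{|\kappa|}\Big\},$$
which proves (a).

### 4. Typical solutions

By Theorem 2(c) and Appendix D.3, the total entropy is at least
$$G(0,\sigma)-o(1)\ge\tfrac12\ln(2\pi e\sigma^2)-\alpha L(|\kappa|/\sigma)-o(1).$$
The part of the sphere where $\sin^2(\pi\epsilon_g)\le\tau$ has entropy at most $\frac12\ln(2\pi e\tau)+o(1)$. If $\tau<\sigma^2e^{-2\alpha L(|\kappa|/\sigma)}$, it therefore contains an exponentially small fraction of the solutions.

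Finally, take $\sigma=\min\{1,|\kappa|/\sqrt{2\ln(2\alpha)}\}$. Lemma 1 gives $2\alpha L(|\kappa|/\sigma)\le\sqrt e\,L(1)$, which proves the last claim of (b). ∎
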